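\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\PM{\mathbf{P}}
\def\F{\mathcal{F}}
\def\L{\mathcal{L}}
\def\t{\mathsf{T}}
\def\be{\begin{equation}}
\def\ee{\end{equation}}

\title{The Cauchy linearization of the Poincar\'e map\\ of randomly perturbed periodic motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An exponentially stable limit cycle is perturbed by nondegenerate white noise of intensity $\sigma$. We ask whether its Poincar\'e map, viewed as a random function of the initial point, has the derivative and the contraction rate suggested by Floquet theory. Suppose the section is not tangent to the isochron. Then, with probability tending to one as $\sigma\to0$, the map is nowhere differentiable near the cycle. On scales much smaller than $\sigma^2$, its rescaled increments converge in law to those of a Cauchy process with drift.

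We then iterate independent copies of the map. Under an observability condition, which in the plane is the same nontangency, the small-noise rate at which nearby points merge or separate is the Lyapunov exponent $\Lambda$ of a product of Cauchy matrices. In the plane, $e^\Lambda$ is the factor by which the monodromy matrix stretches the section in the metric of the noise. This factor can exceed one however small the Floquet multiplier is. If $\Lambda>0$, then for all weak enough noise two orbits that stay near the cycle settle at a distance of order $\sigma^2$, and we identify the limit law of their rescaled difference.
\end{abstract}

\section{Introduction}

Small noise raises two questions about a stable motion. One is how long a trajectory stays near it. The other is whether trajectories that receive the same random input forget their initial conditions. For a deterministic periodic orbit, both questions are settled by one matrix, the derivative $A$ of the Poincar\'e map (PM) at its fixed point. This paper shows that $A$ does not settle the second question for the randomly perturbed PM, even as the noise vanishes, and finds the object that does.

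The PM of a limit cycle forced by white noise was introduced by Hitczenko and Medvedev \cite{HM09,HM}. They expanded it in the initial point and the noise intensity $\sigma$, and obtained the linearized map
\be\label{HMmap}
\varrho_n=A(I+\sigma\zeta_nB)\varrho_{n-1}+\sigma\eta_n,
\ee
with independent copies $(\zeta_n,\eta_n)$ of a Gaussian pair. For stable $A$ and small $\sigma$, the matrices in (\ref{HMmap}) have a negative Lyapunov exponent \cite[Section~4]{HM}. Any two solutions therefore merge exponentially fast. Later work treats the PM mainly as a Markov kernel, and describes its exit times and its spectrum in detail \cite{BL,BG,BB}. The linear approximation is also used to compute event statistics \cite{Kar}. A kernel describes one trajectory at a time, so these results leave open the following question. \emph{Does the PM itself have a derivative close to $A$, and do its iterates contract as those of (\ref{HMmap}) do?}

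Much more is known about nearby trajectories of the stochastic flow. Shear and noise together can make its top Lyapunov exponent positive \cite{LY,ELR,CE,Bax}. For the Hopf normal form this requires a shear that grows as the noise decreases: with a fixed stable cycle, the exponent is negative for all small $\sigma$ \cite[Theorem~3.3]{Bax}. Engel and Kuehn \cite{EK} constructed random sections, the random isochrons, that move with the noise. For a fixed surface, the irregular dependence of hitting times on the starting point is a familiar obstacle; see, for example, \cite{Kry}. We know of no earlier study of its effect on the PM.

We assume that the noise is nondegenerate where the cycle meets the section, and that the section is not tangent to the isochron. Two nearby trajectories then return at slightly different times. When the first arrives, the second still has a short way to go. Over distances below $\sigma^2$ the noise dominates the drift, so the second trajectory covers this gap like a Brownian motion. Its landing point has a Cauchy distribution, whose width is proportional to the gap and does not depend on $\sigma$. We prove the following consequences.
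\begin{enumerate}
\item With probability tending to one, the PM is nowhere differentiable near the cycle (Theorem~\ref{rough}).
\item It has a linearization in law. As $\sigma\to0$, this is $A$ on scales much larger than $\sigma^2$, and a Cauchy random matrix $M$ on scales much smaller than $\sigma^2$ (Theorem~\ref{scaling}).
\item Under an observability condition, iterates of independent copies of the PM are governed, for small $\sigma$, by the Lyapunov exponent $\Lambda$ of $M$. While they stay near the cycle, two orbits merge if $\Lambda<0$ and keep a distance of order $\sigma^2$ if $\Lambda>0$ (Theorems~\ref{dichotomy} and~\ref{rates}).
\end{enumerate}
In the plane $\Lambda$ is explicit, and both signs occur for every value of the Floquet multiplier in $(0,1)$.

Several ingredients are classical. The Cauchy process as the trace of Brownian motion is due to Spitzer \cite{Spi}, and its analogue with drift is the normal inverse Gaussian process \cite{BN}. The averaging identity (\ref{lloyd}) is the one behind the Lloyd model \cite{Llo}. The proof of nondifferentiability adapts the counting argument of Dvoretzky, Erd\H{o}s and Kakutani \cite{DEK}. Small powers of the distance serve as Lyapunov functions for the two-point motion, as in the work of Baxendale and Stroock on smooth flows \cite{BS}. Here there is no derivative cocycle to compare with, and the estimates have to be uniform in $\sigma$ and in the distance.

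Section~\ref{results} sets up the problem and states the theorems. Section~\ref{local} analyzes one application of the PM, and Section~\ref{limit} studies the limiting maps. Section~\ref{nonlinear} transfers their properties to the iterates of the full map. Section~\ref{applications} contains examples, and Section~\ref{discussion} discusses the scope of the results.

\section{Assumptions and results}\label{results}

\subsection{The model}
Consider the It\^o equation
\be\label{sde}
dX_t=f(X_t)\,dt+\sigma G(X_t)\,dW_t,\qquad 0<\sigma\le1,
\ee
in $\R^{d+1}$, $d\ge1$, where $W$ is a standard Wiener process in $\R^{d+1}$ with filtration $(\F_t)$. We write $X_t(x)$ for the solution starting from $x$, $\phi_t$ for the flow of $\dot x=f(x)$, and $a=GG^\t$.

Suppose $u(t)=\phi_t(0)$ is nonconstant and has period $1$, and $G(0)$ is invertible. The monodromy matrix $\Phi=D\phi_1(0)$ fixes $f(0)$. We assume that its other $d$ eigenvalues lie strictly inside the unit circle. The functions $f$ and $G$ are smooth. Only their values near the cycle matter, so we take them compactly supported.

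The section $\Sigma$ is any hyperplane through $0$ transversal to $f(0)$. In \cite{HM} it is the hyperplane orthogonal to $f(0)$. Constants $c,C>0$ may change from line to line, and never depend on $\sigma$ or on the initial points.

\subsection{The local coordinates}
After a linear change of variables,
$$
a(0)=I,\qquad \Sigma=\{z=(z^0,\bar z):z^0=0\}\cong\R^d,\qquad f(0)=(\beta,w),\quad\beta>0.
$$
In the original variables, the Euclidean norm of the new ones is $(z^\t a(0)^{-1}z)^{1/2}$. We call this the \emph{metric of the noise}. Define $\ell\in\R^d$ and $Q\in\R^{d\times d}$ by
\be\label{blocks}
\Phi v=(\ell\cdot v,\;Qv),\qquad v\in\Sigma.
\ee
Let $\Pi_g$ denote the projection onto $\Sigma$ along a vector $g$. The derivative of the deterministic PM at $0$ is
\be\label{A}
A=\Pi_{f(0)}\Phi|_\Sigma=Q-\beta^{-1}w\ell^\t .
\ee
It is invertible and has spectral radius less than $1$.

The gradient of the deterministic return time at $0$ is $-\ell/\beta$. It vanishes exactly when $\Phi\Sigma=\Sigma$, that is, when $\Sigma$ is tangent to the isochron through $0$. For the results on iterates we use the observability condition
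\be\label{obs}
\ell\cdot A^jv=0\ \text{ for } j=0,\dots,d-1\quad\Longrightarrow\quad v=0.
\ee
It says that $\Sigma$ contains no nonzero $\Phi$-invariant subspace. For $d=1$ it means $\ell\ne0$. If the Floquet multipliers are distinct, it holds for a generic section.

\subsection{The Poincar\'e map}
Fix an open ball $\mathcal B$ around $0$ in which
\be\label{ball}
f^0\ge\beta/2,\qquad \|a-I\|\le\epsilon_d .
\ee
The number $\epsilon_d\le1/2$ depends only on $d$ and is chosen in the proof of Lemma~\ref{landing}. Next fix $t_0\in(0,1/2)$ so small that $u(J)\subset\mathcal B$ for $J=[1-t_0,1+t_0]$ and, if $\ell\neq0$,
\be\label{t0}
(D\phi_t(0)\ell)^0>|\ell|^2/2,\qquad t\in J.
\ee
Finally, let $b_0>0$ be smaller than $|u^0(1\pm t_0)|$ and than the distance from $u(J)$ to $\partial\mathcal B$. For $x\in\Sigma$ put
$$
\tau(x)=\inf\{t\ge1-t_0:X_t^0(x)\ge0\},\qquad
\hat\tau(x)=\inf\{t\ge0:|X_t(x)-u(t)|\ge b_0\}.
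$$
If $\tau(x)<\hat\tau(x)$, then $\tau(x)$ lies in the interior of $J$, and we set
\be\label{PM}
\PM(x)=X_{\tau(x)}(x)\in\Sigma .
\ee
Otherwise $\PM(x)$ is undefined. Events and expectations involving $\PM(x)$ are always restricted to the event that it is defined. The same path of $W$ is used for all $x$.

Let $\PM_0$ be the map for $\sigma=0$. Choose a norm $|\cdot|_*$ on $\Sigma$ with $\|A\|_*<1$, and let $D_h=\{x\in\Sigma:|x|_*\le h\}$. Fix $h_0>0$ and $\mu_0\in(0,1)$ such that
\be\label{h0}
|\PM_0(x)|_*\le\mu_0|x|_*,\qquad \sup_{t\le2}|\phi_t(x)-u(t)|\le b_0/2,\qquad x\in D_{h_0}.
\ee

\begin{thm}\label{rough}
Suppose $\ell\ne0$ and $h>0$ is small enough. With probability tending to $1$ as $\sigma\to0$, the map $\PM$ is defined on $D_{2h}$, is differentiable at no point of $D_h$, and is discontinuous on a dense subset of $D_h$.
\end{thm}

To describe what replaces the derivative, take $\kappa\in[0,\infty]$ and $q=\kappa/(1+\kappa)\in[0,1]$, and let
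\be\label{Y}
Y^\kappa_t=qf(0)t+\sqrt{1-q}\,W_t .
\ee
For $r\ge0$, let $Z_\kappa(r)\in\R^d$ be the value of $\bar Y^\kappa$ when the zeroth coordinate of $Y^\kappa$ first reaches $r$. This is a L\'evy process. Extend it to $r\in\R$, with stationary independent increments, by $Z_\kappa(-r)=-\tilde Z_\kappa(r)$ for an independent copy $\tilde Z_\kappa$.

Then $Z_\infty(r)=rw/\beta$. For $0<\kappa<\infty$, $Z_\kappa$ is a normal inverse Gaussian process. The process $Z_0$ is the isotropic Cauchy process: $Z_0(r)$ has the law of $r\xi$, where $\E e^{i\lambda\cdot\xi}=e^{-|\lambda|}$.

\begin{thm}\label{scaling}
Let $\sigma\to0$ and $\delta\to0+$ with $\delta/\sigma^2\to\kappa\in[0,\infty]$. Let $x\to0$ and $v_{i,\sigma}\to v_i$ in $\Sigma$, $1\le i\le k$. Then
\be\label{scal}
\left(\frac{\PM(x+\delta v_{i,\sigma})-\PM(x)}{\delta}\right)_{i\le k}
\ \Longrightarrow\ \big(Qv_i+Z_\kappa(-\ell\cdot v_i)\big)_{i\le k}.
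\ee
\end{thm}

For a single direction $v$, the limit is $Av$ if $\kappa=\infty$. If $\kappa=0$, it has the law of $Mv$, where
\be\label{M}
M=Q+\xi\ell^\t .
\ee

\begin{rem}
If $g$ is standard normal in $\R^{d+1}$, then $-\bar g/g^0$ has the law of $\xi$. So, in any linear coordinates, $M$ has the law of $\Pi_g\Phi|_\Sigma$ with $g=G(0)W_1$. This is the classical formula (\ref{A}), with the vector field replaced by a sample of the noise.
\end{rem}

\subsection{Stability of the iterated map}
Let $M_1,M_2,\dots$ be independent copies of $M$, and put $\Gamma_n=M_n\cdots M_1$. By subadditivity, the Lyapunov exponent
$$
\Lambda=\lim_{n\to\infty}n^{-1}\E\log\|\Gamma_n\|
$$
exists.

\begin{prop}\label{formula}
If $d=1$ and $v$ spans $\Sigma$, then, in the metric of the noise,
\be\label{planar}
\Lambda=\tfrac12\log(Q^2+\ell^2)=\log\frac{|\Phi v|}{|v|}.
\ee
For every $d$,
\be\label{bounds}
\frac1{2d}\log\det(Q^\t Q+\ell\ell^\t)\le\Lambda\le\E\log\|M\|_* .
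\ee
\end{prop}

Let $\PM_1,\PM_2,\dots$ be independent copies of $\PM$. For distinct $x_0,y_0\in D_h$, $h\le h_0$, define
\be\label{iterates}
x_n=\PM_n(x_{n-1}),\quad y_n=\PM_n(y_{n-1}),\quad \Delta_n=y_n-x_n,\quad r_n=|\Delta_n|/\sigma^2 .
\ee
This is the nonlinear counterpart of (\ref{HMmap}). Each orbit has the law of the successive returns of (\ref{sde}). The $n$th revolutions of both orbits are driven by the same Wiener process, which starts when the trajectory leaves $\Sigma$. Let $N$ be the first $n$ for which $x_n$ or $y_n$ is undefined or lies outside $D_h$.

The first of our two main results holds at fixed noise intensity and for all times.

\begin{thm}\label{dichotomy}
Suppose (\ref{obs}) holds and $\Lambda\ne0$. For each small enough $h$ there are $s,\vartheta\in(0,1)$ and $C,\sigma_0>0$ such that, for $\sigma\le\sigma_0$, distinct $x_0,y_0\in D_h$, and all $n\ge0$,
\begin{align}
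\E\,[\,r_n^s\mid N>n\,]&\le C\vartheta^nr_0^s &&\text{if }\Lambda<0,\label{sync}\\
\E\,[\,r_n^s+r_n^{-s}\mid N>n\,]&\le C\vartheta^n(r_0^s+r_0^{-s})+C &&\text{if }\Lambda>0.\label{chaos}
\end{align}
\end{thm}

The second gives the exact rate and the limit law. It involves the Markov chain
\be\label{U}
U_n=QU_{n-1}+Z_1^{(n)}(-\ell\cdot U_{n-1}),
\ee
where the $Z_1^{(n)}$ are independent copies of $Z_1$.

\begin{thm}\label{rates}
Suppose (\ref{obs}) holds and $h=h_0$. Let $n$ and distinct $x_0,y_0\in D_{h_0}$ depend on $\sigma\to0$ so that
\be\label{window}
n/\log(1/\sigma)\to\infty,\qquad\sigma^2\log n\to0 .
\ee
Then $\P(N>n)\to1$, and the following hold.
\begin{description}
\item[A)] If $\limsup n^{-1}\log|\Delta_0|<-\Lambda$, which is automatic when $\Lambda<0$, then
$$
\frac1n\log\frac{|\Delta_n|}{|\Delta_0|}\to\Lambda\quad\text{in probability.}
$$
\item[B)] If $\Lambda>0$, the chain (\ref{U}) has a unique invariant probability $\pi$ on $\R^d\setminus\{0\}$, and $\pi$ has a positive density. If in addition $\liminf n^{-1}\log|\Delta_0|>-\Lambda$, then
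$$
\sigma^{-2}\Delta_n\Longrightarrow\pi .
$$
\end{description}
\end{thm}

\section{The local structure of the Poincar\'e map}\label{local}

\subsection{The variational equation}
An equation with smooth compactly supported coefficients has a version of the solution that is smooth in the initial point, with derivatives jointly continuous in that point and in time \cite[Section~4.6]{Kun}. We apply this with $\sigma$ as an extra coordinate. It follows that, almost surely,
\be\label{flow}
X_t(x)\ \text{and}\ DX_t(x)\ \text{are continuous in}\ (t,x,\sigma),\ \text{including at }\sigma=0.
\ee

\begin{lem}\label{basic}
\begin{description}
\item[a)] For $x\ne y$, let $R_t=X_t(y)-X_t(x)$. Then $\E\sup_{t\le2}(|R_t|/|R_0|)^{\pm1/2}\le C$.
\item[b)] For each $b>0$ there are $c,C>0$ such that, for $x\in D_{h_0}$,
$$
\P\big(|\PM(x)|_*\le\mu_0|x|_*+b\big)\ge1-Ce^{-c/\sigma^2}.
$$
If $\sigma\to0$ and $x\to0$, then $\tau(x)\to1$ and $\PM(x)\to0$ in probability.
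\end{description}
\end{lem}

\begin{proof}
The process $R$ solves a linear homogeneous It\^o equation with bounded adapted coefficients. Hence it does not vanish, and $\log|R_t|$ has bounded drift and diffusion coefficients. This gives a).

For $b'<b_0/2$, Gronwall's lemma and the exponential martingale inequality show that $\sup_{t\le2}|X_t(x)-\phi_t(x)|\le b'$ with probability at least $1-Ce^{-c/\sigma^2}$. On this event $\PM(x)$ is defined and $|\phi^0_{\tau(x)}(x)|\le b'$. By (\ref{ball}), $\tau(x)$ is within $2b'/\beta$ of the deterministic return time. So $|\PM(x)-\PM_0(x)|\le Cb'$, and b) follows from (\ref{h0}).
\end{proof}

Take $b=(1-\mu_0)h/2$. Then an orbit leaves $D_h$ in one step with probability at most $Ce^{-c/\sigma^2}$. Also, with probability tending to $1$, an orbit starting in $D_{h_0}$ enters $D_h$ within a number of steps that depends only on $h$.

\subsection{Proof of Theorem~\ref{scaling}}
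Put $v_{0,\sigma}=v_0=0$ and $p_i=x+\delta v_{i,\sigma}$ for $0\le i\le k$. The stopping time $T=2\wedge\min_i\tau(p_i)$ tends to $1$ in probability. By (\ref{flow}),
\be\label{diff}
\sup_{t\le2}\big|\delta^{-1}(X_t(p_i)-X_t(x))-D\phi_t(0)v_i\big|\to0 .
\ee
With probability tending to $1$ we have $\max_iX^0_T(p_i)=0$. Therefore $\delta^{-1}X_T^0(x)\to-L$ in probability, where $L=\max_{0\le i\le k}\ell\cdot v_i$.

Rescale time by $\varepsilon=\delta^2/(\sigma^2+\delta)$. Then $\varepsilon\to0$, $\varepsilon/\delta\to q$ and $\sigma^2\varepsilon/\delta^2\to1-q$. In terms of the Wiener process $\tilde W_t=\varepsilon^{-1/2}(W_{T+\varepsilon t}-W_T)$,
$$
\frac{X_{T+\varepsilon t}(x)-X_T(x)}\delta
=\frac\varepsilon\delta\int_0^tf(X_{T+\varepsilon r}(x))\,dr
+\frac{\sigma\sqrt\varepsilon}\delta\int_0^tG(X_{T+\varepsilon r}(x))\,d\tilde W_r .
$$
The integrands are bounded. They tend in probability to $f(0)$ and to the orthogonal matrix $G(0)$, locally uniformly in $r$. So the left side converges in law to $Y^\kappa$, locally uniformly in $t$. By (\ref{diff}), jointly in $i$,
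$$
\delta^{-1}\big(X_{T+\varepsilon t}(p_i)-(0,\bar X_T(x))\big)\ \Longrightarrow\ Y^\kappa_t+(\ell\cdot v_i-L,\;Qv_i).
$$

Almost surely, the zeroth coordinate of each limit path reaches $0$ and takes positive values immediately afterwards. At such a path, the time and place of first entry into $\{z^0\ge0\}$ are continuous functionals. Hence
$$
\delta^{-1}\big(\PM(p_i)-\bar X_T(x)\big)\Longrightarrow Qv_i+Z_\kappa(L-\ell\cdot v_i)
$$
jointly in $i$. Subtract the term with $i=0$ and use the stationarity of the increments of $Z_\kappa$. This gives (\ref{scal}). \qed

\medskip
The theorem allows arbitrary convergent families of initial data. By Skorokhod's representation and the independence of the $\PM_n$, it can therefore be iterated. Suppose $\sigma,\delta,x_0\to0$, $\delta/\sigma^2\to\kappa$ and $\Delta_0/\delta\to v$. Then for fixed $m$ and $h$ we have $\P(N>m)\to1$ and
\be\label{msteps}
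\Delta_m/\delta\ \Longrightarrow\
\begin{cases}
\Gamma_mv,&\kappa=0,\\
U_m\ \text{with } U_0=v,&\kappa=1,\\
A^mv,&\kappa=\infty.
\end{cases}
\ee
The same holds for random initial data that are independent of the maps and converge in law.

\subsection{The landing point}
Let $x\in\Sigma$, let $S$ be a stopping time, and let $p$ be an $\F_S$-measurable point of $\Sigma$. Put $z_t=\sigma^{-2}(X_t(x)-p)$, and write $\tau=\tau(x)$, $\hat\tau=\hat\tau(x)$.

\begin{lem}\label{landing}
On the event $\{1-t_0\le S\le\tau,\ S<\hat\tau\}$,
\begin{align}
\E\big[|z_\tau|^{1/2};\tau<\hat\tau\,\big|\,\F_S\big]&\le C|z_S|^{1/2},\label{pos}\\
\E\big[(|z_\tau|\wedge1)^{-1/2};\tau<\hat\tau\,\big|\,\F_S\big]&\le C(|z_S|\wedge1)^{-1/2}.\label{neg}
\end{align}
\end{lem}

\begin{proof}
For $S\le t<\tau\wedge\hat\tau$, the point $z_t$ lies in the half-space $\{z^0<0\}$ and $X_t(x)\in\mathcal B$. The drift of $V(z_t)$ is $\sigma^{-2}\L V$, where
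$$
\L V=\tfrac12\operatorname{tr}(aD^2V)+f\cdot\nabla V
$$
and $a,f$ are evaluated at $X_t(x)$. Suppose $V$ is continuous from the closed half-space to $[0,\infty]$, smooth away from $0$, and $\L V\le0$ for all values of $a,f$ taken in $\mathcal B$. Localization and Fatou's lemma then give $\E[V(z_\tau);\tau<\hat\tau\mid\F_S]\le V(z_S)$. We construct two such functions.

\emph{1.} Let $g(z)=|z|-Kz^0$ with $K>1$, and $V_+=g^{1/2}$. In the half-space, $|z|\le g\le(K+1)|z|$ and $|\nabla g|\ge K-1$. Since $I/2\le a\le2I$,
\begin{align*}
2g^{1/2}\L V_+&=f\cdot\nabla g+\frac12\Big(\operatorname{tr}(aD^2g)-\frac{\nabla g^\t a\nabla g}{2g}\Big)\\
&\le\sup|f|-\frac{K\beta}2+\frac1{2|z|}\Big(2d-\frac{(K-1)^2}{4(K+1)}\Big).
\end{align*}
For large $K$ this is negative, which proves (\ref{pos}).

\emph{2.} For $d\ge2$ let $V_0=|z|^{-1/2}$. For $d=1$ let $V_0=|z|^{-1/2}\cos(3\varphi/4)$, where $\varphi\in[-\pi/2,\pi/2]$ is the angle from the negative $z^0$-axis. In both cases $V_0$ is comparable to $|z|^{-1/2}$. Its Laplacian is $-c_dV_0/|z|^2$, with $c_d=(2d-3)/4$ for $d\ge2$ and $c_1=5/16$. By homogeneity we can choose $\epsilon_d$ in (\ref{ball}) so that
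$$
\L V_0\le-c|z|^{-5/2}+C|z|^{-3/2}.
$$

Let $\chi\ge0$ be a smooth cutoff, equal to $1$ for $|z|\le1$ and to $0$ for $|z|\ge2$. Then $\L(\chi V_0)$ is bounded above and vanishes for $|z|\ge2$. Also $\L(1-e^{z^0})\le-e^{z^0}/4$. Hence
$$
V_-=\chi V_0+K(1-e^{z^0})+1
$$
satisfies $\L V_-\le0$ for large $K$. It is comparable to $(|z|\wedge1)^{-1/2}$, which proves (\ref{neg}).
\end{proof}

Suppose in addition that $X^0_S(x)\le-b$, where $0<b\le\sigma^2$. By (\ref{neg}) and Markov's inequality,
\be\label{anti}
\P\big(|\PM(x)-p|\le\theta b\,\big|\,\F_S\big)\le C\theta^{1/2},\qquad0<\theta<1.
\ee

\begin{lem}\label{moments}
For distinct $x_0,y_0\in D_h$ and $m\ge1$,
$$
\E[r_m^{1/2};N>m]\le C^mr_0^{1/2},\qquad
\E[(r_m\wedge1)^{-1/2};N>m]\le C^m(r_0\wedge1)^{-1/2}.
$$
In particular, $\Delta_m\neq0$ almost surely on $\{N>m\}$.
\end{lem}

\begin{proof}
By the Markov property it is enough to take $m=1$. By symmetry it is enough to consider the event $\tau(x_0)\le\tau(y_0)$. Apply Lemma~\ref{landing} to the trajectory of $y_0$, with $S=\tau(x_0)$ and $p=\PM(x_0)$, on the event that this point is defined. Then $|z_S|=r_0|R_S|/|R_0|$ and $S\le2$. Lemma~\ref{basic}a) finishes the proof.
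\end{proof}

\subsection{Proof of Theorem~\ref{rough}}
\emph{1. The order of the returns.} Put $v=-2\ell/|\ell|^2$. By (\ref{t0}), for small $h\le h_0/2$ we have $\partial_v\phi_t^0(x)<-1$ on $J\times D_{2h}$. Call a time $t\le1+t_0$ \emph{bad} if, for some $x\in D_{2h}$, either $|X_t(x)-u(t)|\ge b_0$, or $t\in J$ and $\partial_vX^0_t(x)\ge-1$. Let $\Omega_\sigma$ be the event that there are no bad times. Let $T_*$ be the first bad time, with $T_*=1+t_0$ on $\Omega_\sigma$. This is a stopping time.

By (\ref{flow}), $\P(\Omega_\sigma)\to1$. On $\Omega_\sigma$ we have $\tau(x)<T_*\le\hat\tau(x)$ for all $x\in D_{2h}$. We fix $\sigma$ and show that the conclusions hold almost surely on $\Omega_\sigma$.

Let $b>0$ and $x,x+bv\in D_{2h}$. For $t\in J$ with $t<T_*$ we have $X^0_t(x+bv)\le X_t^0(x)-b$. So if either of the two return times is less than $T_*$, then
\be\label{order}
\tau(x)<\tau(x+bv),\qquad X^0_{\tau(x)}(x+bv)\le-b .
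\ee
Fix $\theta$ so that the right side of (\ref{anti}) is at most $2^{-d-1}$.

\emph{2. Nondifferentiability.} Take $k_0$ with $2^{-k_0}\le\sigma^2$ and $2^{1-k_0}|v|_*\le h$. For $x\in D_h$ and $k\ge k_0$, let $E_k(x)$ be the event that $\tau(x+2^{1-k}v)<T_*$ and
$$
|\PM(x+2^{1-k}v)-2\PM(x+2^{-k}v)+\PM(x)|\le\theta2^{-k}.
$$
Put $S=\tau(x+2^{-k}v)$. By (\ref{order}), $E_k(x)\subset\{S<T_*\}$. On the latter event, the point $p=2\PM(x+2^{-k}v)-\PM(x)$ and the events $E_j(x)$, $j>k$, are determined at time $S$. Now (\ref{anti}) with $b=2^{-k}$ gives $\P(E_k(x)\mid\F_S)\le2^{-d-1}$. Hence
$$
\P\Big(\bigcap_{k=k_0}^KE_k(x)\Big)\le2^{-(d+1)(K-k_0+1)}.
$$
Choose a $2^{-K}$-net in $D_h$ with $O(2^{dK})$ points. Let $E(k_0,K)$ be the event that this intersection occurs for some point of the net. Then $\P(E(k_0,K))\to0$ as $K\to\infty$.

Suppose $\Omega_\sigma$ occurs and $\PM$ is differentiable at $x_*\in D_h$. If $|x-x_*|\le2^{-k}$, the second difference above is $o(2^{-k})$ as $k\to\infty$, uniformly in such $x$. Take for $x$ the net point nearest to $x_*$. Then for some $k_0$ all the events $E(k_0,K)$, $K\ge k_0$, occur. This has probability zero.

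\emph{3. Discontinuities.} Fix a segment $\{x+tv:0\le t\le L\}\subset D_h$, a number $b\in(0,\sigma^2]$, and an integer $n>L/b$. Put $p_j=x+jLv/n$ and
$$
E_j=\{\tau(p_{j+1})<T_*,\ |\PM(p_{j+1})-\PM(p_j)|\le\theta b\},\qquad 0\le j<n.
$$
Condition on $\F_{\tau(p_j)}$, on the event $\tau(p_j)<T_*$. By (\ref{order}), the depth $y_t=-X_t^0(p_{j+1})$ is at least $L/n$ at time $\tau(p_j)$. Let $S$ be the first time $t\ge\tau(p_j)$ at which $y_t\notin(0,b)$ or $t=T_*$.

With $K=4\sup|f|$ and $g(y)=e^{Ky/\sigma^2}-1$, It\^o's formula shows that $g(y_t)$ is a submartingale up to $S$. If the initial depth is below $b$, optional stopping shows that $y_S>0$ with conditional probability at least
$$
g(L/n)/g(b)\ge cL/(nb).
$$
Otherwise $y_S>0$ surely. If $y_S>0$ and $S=T_*$, then $E_j$ fails. If $y_S>0$ and $S<T_*$, then $y_S\ge b$, and by (\ref{anti}) $E_j$ fails with probability at least $1/2$ given $\F_S$. Therefore
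$$
\P(E_0\cap\dots\cap E_{n-1})\le\big(1-cL/(2nb)\big)^n\le e^{-cL/(2b)}.
$$

If $\Omega_\sigma$ occurs and $\PM$ is continuous on the segment, this intersection occurs for all large $n$. By Fatou's lemma that has probability at most $e^{-cL/(2b)}$. Since $b$ can be arbitrarily small, the probability is zero. Apply this to a countable family of segments such that every open ball in $D_h$ contains one of them. \qed

\section{The limiting random maps}\label{limit}

For $\alpha\in\R$ and $b\in\R^d$, not both zero, $\alpha+b\cdot\xi$ has the law of
$$
\alpha+|b|\tan\varphi=\sqrt{\alpha^2+|b|^2}\;\frac{\cos(\varphi-\varphi_0)}{\cos\varphi},
$$
where $\varphi$ is uniform on $(-\pi/2,\pi/2)$ and $\varphi_0$ is a constant. Since $|\cos|$ has period $\pi$,
\be\label{lloyd}
\E\log|\alpha+b\cdot\xi|=\tfrac12\log(\alpha^2+|b|^2),\qquad
\E|\alpha+b\cdot\xi|^{-1/2}\le C(\alpha^2+|b|^2)^{-1/4}.
\ee

\begin{proof}[Proof of Proposition~\ref{formula}]
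We have $\det M=\det Q+\ell^\t\operatorname{adj}(Q)\,\xi$ and
$$
(\det Q)^2+|\operatorname{adj}(Q)^\t\ell|^2=\det(Q^\t Q+\ell\ell^\t).
$$
The right side is positive because $\Phi$ is invertible. By (\ref{lloyd}), $\E\log|\det M|=\frac12\log\det(Q^\t Q+\ell\ell^\t)$. Now use $\|\Gamma_n\|^d\ge|\det\Gamma_n|$, which is an equality for $d=1$. The upper bound follows from the submultiplicativity of $\|\cdot\|_*$.
\end{proof}

\begin{lem}\label{products}
For each $m$, $\sup_{|v|=1}\E|\Gamma_mv|^{\pm1/2}<\infty$. If (\ref{obs}) holds, then $n^{-1}\E\log|\Gamma_nv|\to\Lambda$ uniformly in unit vectors $v$.
\end{lem}

\begin{proof}
For the first claim it suffices to take $m=1$. The positive moment is bounded because $\E|\xi|^{1/2}<\infty$. For the negative one, project $Mv$ on a unit vector parallel to $Qv$, or on any unit vector if $Qv=0$. By (\ref{lloyd}), $\E|Mv|^{-1/2}\le C|\Phi v|^{-1/2}\le C$.

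Next write $M_k=A+\hat\xi_k\ell^\t$ with $\hat\xi_k=\xi_k+w/\beta$. By (\ref{lloyd}),
\be\label{coef}
\E\log|\alpha+b\cdot\hat\xi_k|\ge\log\max(|\alpha|,|b|)-C .
\ee
Let $v,e$ be unit vectors. By (\ref{obs}) and compactness, $|\ell\cdot A^jv|\ge c$ for some $j<d$. The quantity $e\cdot\Gamma_dv$ is affine in each $\hat\xi_k$. Integrate successively over the $\hat\xi_k$ with $k\ne j+1$, each time keeping the term $\alpha$ in (\ref{coef}). Then integrate over $\hat\xi_{j+1}$, keeping $b$. Since $A$ is invertible, this gives
$$
\E\log|e\cdot\Gamma_dv|\ge\log\big(|\ell\cdot A^jv|\,|(A^\t)^{d-1-j}e|\big)-C\ge-C',
$$
uniformly in $v$ and $e$.

Condition on $\Gamma'=M_{n+d}\cdots M_{d+1}$, and let $e$ be a top right singular vector of $\Gamma'$. Then $|\Gamma_{n+d}v|\ge\|\Gamma'\|\,|e\cdot\Gamma_dv|$. Consequently,
$$
\E\log\|\Gamma_n\|-C'\le\E\log|\Gamma_{n+d}v|\le\E\log\|\Gamma_{n+d}\|.\qedhere
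$$
\end{proof}

\begin{lem}\label{chain}
Suppose (\ref{obs}) holds and $m>d$. If $U_0=v\ne0$, then $U_n\ne0$ almost surely for all $n$, and $U_n$ has a positive density for $n\ge d$. For $v$ in a compact subset of $\R^d\setminus\{0\}$, the laws of $U_m$ dominate a common nonzero measure.
\end{lem}

\begin{proof}
For $r>0$, $Z_1(r)$ is a mixture of the laws $\mathcal N(tw,tI)$. The mixing variable $t$ is the time at which a Brownian motion with drift $\beta$ reaches $r$. So if $\ell\cdot v\ne0$, then $U_1$ has a positive density. This density is bounded below on compact sets, locally uniformly in such $v$.

If $\ell\cdot v=0$, then $U_1=Av\ne0$. By (\ref{obs}), there are at most $d-1$ such steps at the start. Once the chain has a density, it avoids $\ker\ell$ almost surely, and so keeps a positive density.

Let $O$ be an open ball whose closure misses $\ker\ell$. The chain is Feller because $Z_1$ is continuous in probability. Hence $v\mapsto\P(U_{m-1}\in O)$ is positive and lower semicontinuous, and so is bounded below on compact sets. From any point of $O$, the law after one more step dominates a fixed multiple of Lebesgue measure on $O$.
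\end{proof}

\section{The nonlinear estimates}\label{nonlinear}

Theorems~\ref{dichotomy} and~\ref{rates} rest on one lemma, which treats separately the distances below, above and comparable to $\sigma^2$. We derive the theorems from it and prove it at the end of the section.

\begin{lem}\label{zones}
Suppose (\ref{obs}) holds and $\gamma>0$. There are an integer $m>d$ and numbers $s\in(0,1/4]$, $0<\kappa_0<1<\kappa_1$ and $\alpha,h_1,\sigma_1>0$ such that, for $h\le h_1$, $\sigma\le\sigma_1$ and distinct $x_0,y_0\in D_h$,
\begin{align}
\E[r_m^{\pm s};N>m]&\le e^{sm(\gamma\pm\Lambda)}r_0^{\pm s}&&\text{if }r_0\le\kappa_0,\label{small}\\
\E[r_m^{s};N>m]&\le2^{-s}r_0^s&&\text{if }r_0\ge\kappa_1,\label{large}\\
\P(r_m\ge\kappa_0/2,\ N>m)&\le1-\alpha&&\text{if }\kappa_0\le r_0\le\kappa_1.\label{middle}
\end{align}
\end{lem}

Together with Lemma~\ref{moments} and H\"older's inequality, this gives, for all $r_0$,
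\be\label{drift}
\E[r_m^s;N>m]\le2^{-s}r_0^s+C,\qquad
\E[r_m^{-s};N>m]\le e^{sm(\gamma-\Lambda)}r_0^{-s}+C .
\ee

\subsection{Proof of Theorem~\ref{dichotomy}}
Take any $\gamma\in(0,|\Lambda|)$. We find a function $H$ and constants $\vartheta_0\in(0,1)$, $C_0\ge0$ with
\be\label{H}
\E[H(r_m);N>m]\le\vartheta_0H(r_0)+C_0 .
\ee
If $\Lambda>0$, then (\ref{drift}) gives this for $H(r)=r^s+r^{-s}$.

If $\Lambda<0$, let $H(r)=(r\wedge\kappa_0)^s+\lambda r^s$ with a small $\lambda>0$. This function is comparable to $r^s$. We claim that (\ref{H}) holds with $C_0=0$. For $r_0\le\kappa_0$, by (\ref{small}), the left side is at most
$$
(1+\lambda)\E[r_m^s;N>m]\le e^{sm(\gamma+\Lambda)}H(r_0).
$$
For $r_0\ge\kappa_1$, by (\ref{large}), it is at most
$$
\kappa_0^s+\lambda2^{-s}r_0^s\le\frac{1+\lambda2^{-s}}{1+\lambda}H(r_0).
$$
In the remaining range, by (\ref{middle}) and (\ref{drift}), it is at most
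$$
\kappa_0^s\big(1-\alpha(1-2^{-s})\big)+\lambda(\kappa_1^s+C).
$$
There $H(r_0)\ge\kappa_0^s$, so the claim holds once $\lambda$ is small enough.

By Lemma~\ref{basic}b), for small $\sigma$ we have $\P(N>n+m)\ge\vartheta_0^{1/2}\,\P(N>n)$ for all $n$. By (\ref{H}) and the Markov property, $e_k=\E[H(r_{km})\mid N>km]$ satisfies
$$
e_{k+1}\le\vartheta_0^{1/2}e_k+C_0\vartheta_0^{-1/2}.
$$
This proves (\ref{sync}) and (\ref{chaos}) when $m$ divides $n$. By Lemma~\ref{moments}, the remaining steps, fewer than $m$, change only the constant. \qed

\subsection{Proof of Theorem~\ref{rates}}
\emph{1. Reduction.} By Lemma~\ref{basic}b) and (\ref{window}), for every fixed $h$ the following holds with probability tending to $1$: both orbits enter $D_h$ after a bounded number of steps and stay there up to time $n$. In particular $\P(N>n)\to1$. Note also that
\be\label{r0}
r_0\le C\sigma^{-2}=e^{o(n)},\qquad\log r_0=\log|\Delta_0|+o(n).
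\ee

Fix a small $\gamma>0$, and take the constants of Lemma~\ref{zones}. Choose a bounded $n_1$ such that $m$ divides $n-n_1$ and both orbits are in $D_{h_1}$ at time $n_1$ with probability tending to $1$. By Lemma~\ref{moments}, $\sigma(r_0\wedge1)\le r_{n_1}\le r_0/\sigma$ with probability tending to $1$. On this event $\log(r_{n_1}/r_0)=o(n)$, so the hypotheses of A) and B) carry over to time $n_1$.

The arguments below apply to arbitrary families of initial points, so we may condition on $(x_{n_1},y_{n_1})$. We can therefore assume that $x_0,y_0\in D_{h_1}$, that $m$ divides $n$, and that $N$ refers to $D_{h_1}$.

\emph{2. The lower bound in A).} Put $\lambda=e^{s(\gamma-\Lambda)}$. Iterating (\ref{drift}),
$$
\E[r_n^{-s};N>n]\le\lambda^nr_0^{-s}+Cn\max(1,\lambda^n).
$$
The hypothesis gives $r_0\le e^{-n\Lambda}$ eventually, so $1\le\lambda^nr_0^{-s}$. With (\ref{r0}), the right side is at most $e^{o(n)}\lambda^nr_0^{-s}$. By Markov's inequality, $r_n\ge r_0e^{n(\Lambda-2\gamma)}$ with probability tending to $1$.

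\emph{3. The upper bound in A).} Suppose $K>1$ satisfies
\be\label{K}
Kr_0\max(1,e^{n(\Lambda+\gamma)})\le\kappa_0 .
\ee
Consider $e^{-skm(\Lambda+\gamma)}r_{km}^s\mathbf 1_{\{N>km\}}$ for $km\le n$, stopped when it first reaches or exceeds $(Kr_0)^s$. Before that time, $r_{km}\le\kappa_0$ on $\{N>km\}$. By (\ref{small}), the stopped process is a supermartingale. Hence
\be\label{maximal}
\P\big(r_n\ge Kr_0e^{n(\Lambda+\gamma)},\ N>n\big)\le K^{-s}.
\ee

If $\Lambda\ge0$ and $\gamma$ is small, the hypothesis gives (\ref{K}) with $K=e^{n\gamma}$.

If $\Lambda<0$, take $\gamma<|\Lambda|$. First run $n_2$ steps, where $m$ divides $n_2$ and $\log(1/\sigma)\ll n_2\ll n$. By (\ref{H}) with $C_0=0$, we have $r_{n_2}\le\sigma^4r_0\le C\sigma^2$ with probability tending to $1$. Then apply (\ref{maximal}) to the remaining steps, with $K=1/\sigma$.

In both cases $r_n\le r_0e^{n(\Lambda+2\gamma)}$ with probability tending to $1$. Since $\gamma$ is arbitrarily small, A) follows.

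\emph{4. The invariant law.} We use Harris' theorem in the following form \cite{HaM}. Suppose a Markov kernel $\mathcal T$ and a finite function $V\ge0$ satisfy $\mathcal TV\le\vartheta_0V+C_0$ with $\vartheta_0<1$. Suppose also that on each sublevel set of $V$ the measures $\mathcal T(v,\cdot)$ dominate a common nonzero measure. Then $\mathcal T$ has a unique invariant probability $\pi$, and for some $\vartheta<1$,
\be\label{harris}
\|\mathcal T^k(v,\cdot)-\pi\|_{TV}\le C\vartheta^k(1+V(v)).
\ee

Let $\Lambda>0$ and $\gamma<\Lambda$. Let $\mathcal T$ be the $m$-step kernel of (\ref{U}) on $\R^d\setminus\{0\}$, and $V(v)=|v|^s+|v|^{-s}$. Take $x_0=0$ and $y_0=\sigma^2v$ in (\ref{H}), and let $\sigma\to0$. By (\ref{msteps}) and Fatou's lemma, $\mathcal TV\le\vartheta_0V+C_0$. Lemma~\ref{chain} gives the second hypothesis.

The image of $\pi$ under one step of (\ref{U}) is also $\mathcal T$-invariant, so it equals $\pi$. Thus $\pi$ is the unique invariant probability of (\ref{U}). It has a positive density by Lemma~\ref{chain}.

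\emph{5. Convergence in B).} Take $\gamma<\Lambda$ so small that $r_0\ge e^{-n(\Lambda-2\gamma)}$ eventually. Fix $k$ and put $n'=n-km$. Iterating (\ref{drift}) and using (\ref{r0}),
$$
\limsup_{\sigma\to0}\E[r_{n'}^s+r_{n'}^{-s};N>n']\le C,
$$
with $C$ independent of $k$. So the laws of $\Delta_{n'}/\sigma^2$ are tight in $\R^d\setminus\{0\}$, and every limit point $\nu_k$ satisfies $\int V\,d\nu_k\le C$.

By step 1, $x_{n'}\to0$ in probability. Hence, by (\ref{msteps}), every limit point of the laws of $\Delta_n/\sigma^2$ has the form $\nu_k\mathcal T^k$. By (\ref{harris}), it is within $C\vartheta^k$ of $\pi$ in total variation. As $k$ is arbitrary, it equals $\pi$. \qed

\subsection{Proof of Lemma~\ref{zones}}
Decreasing $h$ decreases $N$. So it suffices to prove the inequalities for $x_0,y_0\in D_{h_1}$ with $N$ defined by $D_{h_0}$.

By Lemma~\ref{products}, choose $m>d$ such that $\|A^m\|\le1/4$ and
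$$
\big|\E\log|\Gamma_mv|-m\Lambda\big|\le m\gamma/3,\qquad|v|=1 .
$$
The inequality $e^t\le1+t+t^2e^{|t|}$ and the moment bounds of that lemma give, for $s\le1/4$,
$$
\E|\Gamma_mv|^{\pm s}\le1+sm(\gamma/3\pm\Lambda)+Cs^2 .
$$
Fix $s$ so small that
\be\label{limitmom}
\E|\Gamma_mv|^{\pm s}\le e^{sm(\gamma/2\pm\Lambda)},\qquad|v|=1.
\ee

Suppose no choice of $h_1,\sigma_1,\kappa_0$ gives (\ref{small}). Then it fails, with a fixed sign, along a sequence with $\sigma,x_0,y_0,r_0\to0$ and $\Delta_0/|\Delta_0|\to v$. Apply (\ref{msteps}) with $\delta=|\Delta_0|$ to get $r_m/r_0\Rightarrow|\Gamma_mv|$. By Lemma~\ref{moments}, the variables $(r_m/r_0)^{\pm s}\mathbf 1_{\{N>m\}}$ are bounded in $L^2$. So their expectations converge to $\E|\Gamma_mv|^{\pm s}$, which contradicts (\ref{limitmom}).

If no choice of $h_1,\sigma_1,\kappa_1$ gives (\ref{large}), it fails along a similar sequence with $r_0\to\infty$. The same argument shows that $\E[(r_m/r_0)^s;N>m]\to|A^mv|^s\le4^{-s}$, a contradiction.

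Now fix $\kappa_0$ and $\kappa_1$. If no choice of $h_1,\sigma_1,\alpha$ gives (\ref{middle}), there is a sequence with $\sigma,x_0\to0$ and $\Delta_0/\sigma^2\to v\ne0$ along which the probability in (\ref{middle}) tends to $1$. By (\ref{msteps}) with $\delta=\sigma^2$, we get $|U_m|\ge\kappa_0/2$ almost surely. This contradicts Lemma~\ref{chain}. Finally, take the smallest of the three values of $h_1$ and of $\sigma_1$. \qed

\section{Applications}\label{applications}

\subsection{The Hopf normal form}
For $z\in\mathbb C$, $\alpha>0$ and a twist $c\ne0$, consider
\be\label{hopf}
dz=\Big(2\pi i+\frac\alpha2(1+ic)(1-|z|^2)\Big)z\,dt+\sigma(dW^1+i\,dW^2).
\ee
The unit circle is a cycle of period $1$ with multiplier $\mu=e^{-\alpha}$. Take the section orthogonal to it at $z=1$, as in \cite{HM}. Radial and angular variations satisfy $\dot\rho=-\alpha\rho$ and $\dot\psi=-\alpha c\rho$. Thus $Q=\mu$ and $\ell=-c(1-\mu)$, and (\ref{planar}) gives
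\be\label{hopfL}
\Lambda=\tfrac12\log\big(\mu^2+c^2(1-\mu)^2\big),\qquad
\Lambda>0\iff c^2>\coth(\alpha/2).
\ee

Three different exponents are therefore attached to (\ref{hopf}) at weak noise. That of the linearized map (\ref{HMmap}) tends to $-\alpha$. The top exponent of the flow is $-(1+c^2)\sigma^2/2+O(\sigma^4)$ \cite[Theorem~3.3]{Bax}. That of the PM, in the sense of Theorem~\ref{rates}A), is (\ref{hopfL}). As $\alpha\to\infty$, it tends to $\log|c|$. So for $|c|>1$, every sufficiently strong attraction to the cycle gives a PM that separates nearby points.

\subsection{The choice of a section in the plane}
Let $d=1$, and measure lengths and angles in the metric of the noise. Then \emph{some transversal section through $0$ has $\Lambda>0$ if and only if the isochron at $0$ is not orthogonal to the cycle.}

Indeed, if they are orthogonal, then $|\Phi v|<|v|$ for every $v$ transversal to $f(0)$, and (\ref{planar}) gives $\Lambda<0$. Conversely, if $\Lambda\le0$ for all transversal sections, then $\|\Phi\|\le1$. A contraction that fixes $f(0)$ leaves $f(0)^\perp$ invariant, so this line is tangent to the isochron. Sections with $\Lambda>0$ satisfy (\ref{obs}), since $\ell=0$ would give $\Lambda=\log|A|<0$.

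A deterministic planar PM preserves the order of points on the section. By Theorem~\ref{scaling}, the perturbed map reverses two points near $0$ at distance $o(\sigma^2)$ with probability tending to $\P(Q+\ell\xi<0)$. This equals the angle between $v$ and $\Phi v$ divided by $\pi$, and is positive whenever $\ell\neq0$.

\subsection{Higher dimensions}
Suppose $\Sigma$ is orthogonal to the cycle in the metric of the noise. Then $Q=A$, and (\ref{bounds}) gives
$$
\Lambda\ge\frac1d\log|\det A|+\frac1{2d}\log\big(1+|(A^\t)^{-1}\ell|^2\big).
$$
For fixed $A$, this is positive when $|\ell|$ is large. As $\ell\to0$, the upper bound in (\ref{bounds}) tends to $\log\|A\|_*<0$. Condition (\ref{obs}) is unchanged when $\ell$ is multiplied by a nonzero number. Thus weak shear gives (\ref{sync}) and strong shear gives (\ref{chaos}), for every observable pair and in every dimension.

\section{Discussion}\label{discussion}

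The matrix $A$ describes the increments of the randomly perturbed PM at small distances much larger than $\sigma^2$. Its own contraction then brings two orbits to distance $\sigma^2$. Under (\ref{obs}), what happens next is decided by the Cauchy matrix (\ref{M}). The displacements involved are of order $\sigma^2$, the order of the remainder in the expansion of \cite{HM}. This is why the effect is absent from (\ref{HMmap}). Our results concern pairs of orbits and do not affect the exit-time statistics of a single one.

Theorems~\ref{dichotomy} and~\ref{rates} concern independent copies of the map, so the noise is restarted at each return. Two oscillators driven by one uninterrupted noise path form a different two-point motion, and example (\ref{hopf}) shows that the exponents of the two can have opposite signs. Theorem~\ref{scaling} still applies to the $n$th return under uninterrupted noise, for fixed $n$, because we never used that the period is minimal. The linearization below scale $\sigma^2$ is then $\Pi_g\Phi^n|_\Sigma$. If $\ell\neq0$, it does not tend to zero as $n\to\infty$, whereas $A^n$ does.

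Some cases are not covered. For $\Lambda=0$ we prove only Theorem~\ref{rates}A). For $d\ge2$ we have bounds on $\Lambda$ but no closed formula. Finally, Lemma~\ref{landing} uses the nondegeneracy of the noise, so models forced in the voltage equations only, such as the neuronal examples in \cite{HM}, need a separate analysis.

\begin{thebibliography}{99}
\bibitem{BN} O.~E. Barndorff-Nielsen, Processes of normal inverse Gaussian type, \emph{Finance Stoch.} 2 (1998), 41--68.
\bibitem{BB} M. Baudel and N. Berglund, Spectral theory for random Poincar\'e maps, \emph{SIAM J. Math. Anal.} 49 (2017); arXiv:1611.04869.
\bibitem{Bax} P.~H. Baxendale, Lyapunov exponents and shear-induced chaos for a Hopf bifurcation with additive noise, arXiv:2312.03962.
\bibitem{BS} P.~H. Baxendale and D.~W. Stroock, Large deviations and stochastic flows of diffeomorphisms, \emph{Probab. Theory Related Fields} 80 (1988), 169--215.
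\bibitem{BG} N. Berglund and B. Gentz, On the noise-induced passage through an unstable periodic orbit II: General case, \emph{SIAM J. Math. Anal.} 46 (2014), 310--352.
\bibitem{BL} N. Berglund and D. Landon, Mixed-mode oscillations and interspike interval statistics in the stochastic FitzHugh--Nagumo model, \emph{Nonlinearity} 25 (2012), 2303--2335.
\bibitem{CE} D. Chemnitz and M. Engel, Positive Lyapunov exponent in the Hopf normal form with additive noise, \emph{Comm. Math. Phys.} 402 (2023).
\bibitem{DEK} A. Dvoretzky, P. Erd\H{o}s and S. Kakutani, Nonincrease everywhere of the Brownian motion process, \emph{Proc. Fourth Berkeley Symp.}, Vol.~II (1961), 103--116.
\bibitem{EK} M. Engel and C. Kuehn, A random dynamical systems perspective on isochronicity for stochastic oscillations, \emph{Comm. Math. Phys.} 386 (2021); arXiv:1911.08993.
\bibitem{ELR} M. Engel, J.~S.~W. Lamb and M. Rasmussen, Bifurcation analysis of a stochastically driven limit cycle, \emph{Comm. Math. Phys.} 365 (2019); arXiv:1606.01137.
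\bibitem{HaM} M. Hairer and J.~C. Mattingly, Yet another look at Harris' ergodic theorem for Markov chains, in \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, Birkh\"auser, 2011, 109--117.
\bibitem{HM09} P. Hitczenko and G.~S. Medvedev, Bursting oscillations induced by small noise, \emph{SIAM J. Appl. Math.} 69 (2009), 1359--1392.
\bibitem{HM} P. Hitczenko and G.~S. Medvedev, The Poincar\'e map of randomly perturbed periodic motion, \emph{J. Nonlinear Sci.} 23 (2013); arXiv:1206.0380.
\bibitem{Kar} A.~J. Karamchandani, Events in noise-driven oscillators: Markov renewal processes and the ``unruly'' breakdown of phase-reduction theory, arXiv:2411.05792.
\bibitem{Kry} N.~V. Krylov, Quasiderivatives and interior smoothness of harmonic functions associated with degenerate diffusion processes, \emph{Electron. J. Probab.} 9 (2004).
\bibitem{Kun} H. Kunita, \emph{Stochastic Flows and Stochastic Differential Equations}, Cambridge University Press, 1990.
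\bibitem{LY} K.~K. Lin and L.-S. Young, Shear-induced chaos, \emph{Nonlinearity} 21 (2008), 899--922.
\bibitem{Llo} P. Lloyd, Exactly solvable model of electronic states in a three-dimensional disordered Hamiltonian: non-existence of localized states, \emph{J. Phys. C} 2 (1969), 1717--1725.
\bibitem{Spi} F. Spitzer, Some theorems concerning 2-dimensional Brownian motion, \emph{Trans. Amer. Math. Soc.} 87 (1958), 187--197.
\end{thebibliography}

\end{document}
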